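# Ordinal Comparison in Regenerative Simulation: Tolerance of Heavy-Tailed Designs and the Minimax Exponent under Controlled Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ regenerative designs is simulated for time $t$, and one of the $M$ best is to be selected. Dai proved that the probability of failure decays exponentially if the rewards are bounded and all cycle lengths have exponential moments. We assume that the steady-state performances are distinct and that the length and absolute reward of a cycle have finite means, and we prove three results. First, for ordinary and arbitrarily dependent runs, a modified selection rule converges exponentially as soon as these cycle variables, including those of the initial delay, have exponential moments for all but $M-1$ designs. The exceptional designs need not be known. Second, if the random input of each cycle can be chosen, one simulation plan attains every exponent below the sum of the $M$ smallest cycle tail indices. For bounded rewards, the index of a design is the abscissa of convergence of the moment generating function of its cycle length. This exponent does not depend on the performance gaps. Third, both results are sharp in the worst case over systems: no procedure tolerates $M$ heavy-tailed designs or guarantees a larger exponent. The results are asymptotic, with constants that depend on the system.

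**Key Words.** Ordinal optimization, regenerative simulation, goal softening, heavy tails, simulation planning.

## 1. Introduction

This paper asks when, and how fast, simulation can identify a good design of a discrete event dynamic system (DEDS). Ordinal optimization (Ref. 1) rests on two principles. Designs should be ranked rather than evaluated, and the goal should be softened from finding the best design to finding one of the $M$ best.

Dai (Ref. 2, Theorems 4.1 and 4.2) justified the first principle for regenerative systems. Suppose that the reward function is bounded and that the cycle lengths of every design have exponential moments. Then the design with the best observed performance is among the $M$ best with probability $1-O(e^{-\alpha t})$ for some $\alpha>0$. For the ratio estimator, the runs are also assumed independent. The hypotheses are the same for all $M$, and the best $\alpha$ is not identified. That paper closes by asking how a simulation should be designed to maximize the probability of correct selection.

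Related exponential bounds were obtained in Refs. 3–4, and the benefit of enlarging the good set was studied in Ref. 5. For i.i.d. light-tailed outputs, Glynn and Juneja found the exact exponent and the best allocation of samples (Ref. 6). Large deviation principles and bounds for renewal-reward processes are now known under weak conditions (Refs. 7–8). In nondegenerate models, these exponents tend to zero with the performance gap.

Without light tails, the known results are largely negative. Sample means give subexponential error probabilities (Refs. 9–10), and so does the time average of a reflected random walk (Ref. 11). Exponential bounds can be recovered from prior knowledge, such as a moment bound (Refs. 12–13) or a Lyapunov function (Ref. 14). Without such knowledge, no generally consistent fixed-budget algorithm for finding the best design from i.i.d. samples converges exponentially on all heavy-tailed instances (Ref. 15, Theorem 2). For structured random inputs, there are large deviation bounds for Latin hypercube sampling (Ref. 16), confidence bounds for smooth integrands (Ref. 17), and consistency theorems for integrable ones (Ref. 18). Those works charge one unit per evaluation, whereas a regeneration cycle costs its own random length.

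We show that $M$ governs both the hypotheses and the exponent. Assume distinct performances and finite first moments of the cycle variables.

(i) With ordinary runs, exponential moments are needed for only $N-M+1$ of the designs, and one need not know which (Theorem 4.1). For $M=1$, the rule selects the observed best design, so the theorem contains both theorems of Dai. For $M>1$, the rule has to differ from his.

(ii) If the random inputs of the cycles can be chosen, every exponent below $s_{(1)}+\cdots+s_{(M)}$ is attained by one plan (Theorem 4.2). Here $s_{(1)}\le\cdots\le s_{(N)}$ are the tail indices of the designs, defined in (7).

(iii) In the worst case over systems, neither the number $N-M+1$ nor this exponent can be improved by any procedure (Theorem 4.3).

To our knowledge, these statements are new. The last two answer Dai's question on simulation design at the level of the minimax exponent.

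Several ingredients are borrowed. Truncation is standard for heavy tails (Refs. 12–13 and 15), and stratified sampling is classical. The choice of a level from nested intervals is in the spirit of Lepski's method (Ref. 19). That it matters which of several correct answers one pursues was shown, for fixed confidence, in Ref. 20. Our lower bounds use Bakhvalov's device of averaging over random problem instances (see Ref. 17) and the change-of-measure and tail-perturbation arguments of Refs. 12 and 15.

Section 2 fixes the notation. Section 3 introduces the selection rule and bounds its error for general systems. Section 4 contains the main results. Section 5 treats ordinary i.i.d. sampling, and Section 6 lists open questions.

## 2. Problem Statement

A *system* consists of a set $\Theta$ of $N\ge2$ designs with performances $J(\theta)\in R$. As in Ref. 2, the performances are distinct, so that

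$$\Delta=\min_{\sigma\ne\theta}|J(\sigma)-J(\theta)|>0 .$$

Fix $1\le M<N$. The $M$ designs with the largest performances are called *good*, and the others *bad*.

Every design is simulated for $t$ units of time, after which a design $\theta^*(t)$ is selected. The indicator process is

$$I_{M,N}(t)=\begin{cases}1,&\text{if }\theta^*(t)\text{ is good},\\ 0,&\text{otherwise}.\end{cases}$$

A function of $t$ is *exponentially small* if it is $O(e^{-\alpha t})$ for some $\alpha>0$. Constants in $O(\cdot)$ may depend on the system. A ratio with zero denominator is read as zero, and ties are broken by a fixed order on $\Theta$.

## 3. General Cases

**3.1. Selection Rule.** Suppose that the simulation of design $\theta$ produces an estimate $L(\theta,t)$ and closed intervals

$$A(\theta,1,t)\supset A(\theta,2,t)\supset\cdots,$$

all containing $L(\theta,t)$. An interval may be the whole line. We call $\theta$ *certified at level $b$* if

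$$\inf A(\theta,b,t)\ge\sup A(\sigma,b,t)\quad\text{for at least }N-M\text{ designs }\sigma\ne\theta. \tag{1}$$

A design certified at one level is certified at all higher levels.

**Rule C.** Find the least level at which some design is certified. Among the designs certified there, select the one with the largest $L(\theta,t)$. If no design is certified at any level, select the design with the largest $L(\theta,t)$.

For $M=1$, Rule C always selects a maximizer of $L(\theta,t)$.

**3.2. Error Bound.** Write $|A|$ for the length of an interval $A$.

**Theorem 3.1.** Let $\epsilon=\Delta/4$. For every level $b$ and every joint distribution of the simulations,

$$\begin{aligned}\mathrm{Prob}[I_{M,N}(t)=0]\le{}&\sum_{\theta\in\Theta}\mathrm{Prob}\big[\mathrm{dist}(J(\theta),A(\theta,b,t))>\epsilon\big]\\&+\mathrm{Prob}\big[\,|A(\theta,b,t)|>\epsilon\text{ for at least }M\text{ designs }\theta\,\big].\end{aligned}\tag{2}$$

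**Proof.** Suppose that none of the events on the right occurs. Then at least $N-M+1$ designs satisfy

$$A(\theta,b,t)\subset[J(\theta)-2\epsilon,\ J(\theta)+2\epsilon].$$

Since $4\epsilon=\Delta$, the best of these designs is certified at level $b$. Hence $\theta^*=\theta^*(t)$ is certified at a level not exceeding $b$, and therefore at level $b$. By (1), at least $N-M$ designs $\sigma\ne\theta^*$ satisfy

$$J(\theta^*)+\epsilon\ge\inf A(\theta^*,b,t)\ge\sup A(\sigma,b,t)\ge J(\sigma)-\epsilon .$$

As $2\epsilon<\Delta$, each of them has $J(\sigma)<J(\theta^*)$. Thus $\theta^*$ is good. □

**Remark 3.1.** Rule C involves neither $b$ nor $\Delta$, so the level in (2) may be chosen with full knowledge of the system. Our intervals will have the property that an abnormal cycle widens an interval rather than moving it away from $J(\theta)$. By (2), this does no harm unless it happens to $M$ designs at once.

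## 4. Regenerative Simulation

We suppress $\theta$ when discussing one design. Let $X(\cdot)$ be its right-continuous, piecewise-constant state process, with finitely many jumps in bounded intervals. Let $l$ be a measurable real reward function, and let $0\le\tau_0\le\tau_1\le\cdots$ be observable regeneration times. With $\tau_{-1}=0$, put

$$T_i=\tau_i-\tau_{i-1},\qquad Y_i=\int_{\tau_{i-1}}^{\tau_i}l(X(v))\,dv,\qquad W_i=\int_{\tau_{i-1}}^{\tau_i}\big(1+|l(X(v))|\big)\,dv .$$

We call $W_i$ the *weight* of cycle $i$. Note that $|Y_i|+T_i\le W_i$. The index $0$ refers to the initial delay. For $i\ge1$, the triples $(Y_i,T_i,W_i)$ are i.i.d. copies of a triple $(Y,T,W)$. Two conditions will be used:

(B1) $E[T]>0$ and $E[W]<\infty$;

(B2) $E[e^{sW_0}]+E[e^{sW}]<\infty$ for some $s>0$.

Under (B1), the steady-state performance is $J=E[Y]/E[T]$. Assumptions (A2)–(A4) of Ref. 2 imply both conditions for every design.

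**4.1. Ordinary Runs.** Let $K(t)$ be the number of $i\ge1$ with $\tau_i\le t$. The estimate $L(t)$ is either of the two used in Ref. 2,

$$L_1(t)=\frac1t\int_0^t l(X(v))\,dv,\qquad L_2(t)=\sum_{i=1}^{K(t)}Y_i\Big/\sum_{i=1}^{K(t)}T_i .$$

For integers $b\ge1$, define

$$Y^b(t)=\sum_{i=1}^{K(t)}Y_i1_{\{W_i\le b\}},\qquad T^b(t)=\sum_{i=1}^{K(t)}T_i1_{\{W_i\le b\}},\qquad L^b(t)=\frac{Y^b(t)}{T^b(t)},$$

and

$$A(b,t)=\begin{cases}\text{the convex hull of }\{L(t)\}\cup\{L^{b'}(t):b'\ge b\},&\text{if }T^b(t)\ge t/2,\\ R,&\text{otherwise}.\end{cases}\tag{3}$$

These intervals are nested. They stop changing once $b$ exceeds the largest observed weight, so Rule C is a finite computation.

**Lemma 4.1.** Assume (B1), and let $\epsilon>0$. For all sufficiently large $b$:

(a) $\mathrm{Prob}[\mathrm{dist}(J,A(b,t))>\epsilon]$ is exponentially small;

(b) if (B2) also holds, $\mathrm{Prob}[\,|A(b,t)|>\epsilon]$ is exponentially small.

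**Proof.** (a) The variables

$$V_i^{\pm}=\big(\pm(Y_i-JT_i)-\epsilon T_i\big)1_{\{W_i\le b\}},\qquad i\ge1,$$

are bounded. As $b\to\infty$, their means tend to $-\epsilon E[T]$ by dominated convergence. Take $b$ so large that both means are negative, and let

$$F=\{T^b(t)\ge t/2,\ |L^b(t)-J|>\epsilon\}.$$

The event in (a) is contained in $F$. On $F$, we have $\sum_{i=1}^{K(t)}V_i^\pm>0$ for one of the signs. We also have $K(t)\ge t/(2b)$, because each cycle counted in $T^b(t)$ has length at most $b$. Hoeffding's inequality gives a constant $c>0$ such that

$$\mathrm{Prob}[F]\le\sum_{\pm}\ \sum_{k\ge t/(2b)}\mathrm{Prob}\Big[\sum_{i=1}^kV_i^\pm>0\Big]\le2\sum_{k\ge t/(2b)}e^{-ck}. \tag{4}$$

This is exponentially small.

(b) Put $\delta=\epsilon/[4(1+|J|+\epsilon)]<1/2$. Let $H$ be the integral of $1+|l(X(v))|$ over the part of $[0,t]$ outside the cycles counted in $T^b(t)$. Then

$$H\le W_0+b+\sum_{i=1}^{K(t)+1}W_i1_{\{W_i>b\}} .$$

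With $k=\lceil2t/E[T]\rceil$ and $t\ge3b/\delta$, it follows that

$$\mathrm{Prob}[H>\delta t]\le\mathrm{Prob}\Big[\sum_{i=1}^kT_i\le t\Big]+e^{-s\delta t/3}E[e^{sW_0}]+e^{-s\delta t/3}\big(E[e^{sW1_{\{W>b\}}}]\big)^k. \tag{5}$$

The first term is exponentially small by the Chernoff bound for nonnegative variables, since $t\le kE[T]/2$. The second is exponentially small by (B2). The last expectation tends to $1$ as $b\to\infty$, so the third term is exponentially small for large $b$.

Suppose now that $H\le\delta t$ and that $F$ does not occur. Then $T^b(t)\ge t-H\ge t/2$, and so $|L^b(t)|\le|J|+\epsilon$. Each point generating the hull in (3) has the form

$$\frac{Y^b(t)+y}{T^b(t)+v},\qquad v\ge0,\quad|y|+v\le H .$$

Its distance from $L^b(t)$ is

$$\frac{|y-L^b(t)v|}{T^b(t)+v}\le2\delta(1+|J|+\epsilon)=\epsilon/2 .$$

Hence $|A(b,t)|\le\epsilon$, and (b) follows from (4) and (5). □

**Theorem 4.1.** Suppose that every design satisfies (B1) and that at least $N-M+1$ designs satisfy (B2). Use Rule C with the intervals (3) and with $L=L_1$ or $L=L_2$. Then there is an $\alpha>0$ such that, under arbitrary dependence among the runs,

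$$\mathrm{Prob}[I_{M,N}(t)=0]=O(e^{-\alpha t}). \tag{6}$$

**Proof.** Take $\epsilon=\Delta/4$ and a level $b$ that is large enough in Lemma 4.1 for all designs. The sum in (2) is exponentially small by part (a). Any set of $M$ designs contains one that satisfies (B2). The last term of (2) is therefore at most the sum of $\mathrm{Prob}[\,|A(\theta,b,t)|>\epsilon]$ over the designs satisfying (B2). By part (b), this is exponentially small. □

**Remark 4.1.** If all designs satisfy (B1) and (B2), the case $M=1$ shows that the best design maximizes $L(\theta,t)$ outside an event of exponentially small probability. This gives Theorems 4.1 and 4.2 of Ref. 2 for every size of the good set, without bounded rewards or independent runs.

For $M>1$, up to $M-1$ unidentified designs may have cycle lengths and rewards of infinite variance. Selecting the observed best design then fails to give (6), as Example 5.1 shows.

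**4.2. Controlled Inputs.** A simulation program computes a cycle from random numbers. These can all be extracted from the binary digits of one uniform number $u\in[0,1)$, which we call the *seed*. We now assume:

(B3) A cycle is a measurable function of its seed, a uniform seed gives the true cycle distribution, and the experimenter can start a cycle with any chosen seed.

The function is unknown, and no smoothness or monotonicity is required of it. Define the *tail index* of a design by

$$s(\theta)=\sup\{s\ge0:E[W(\theta)e^{sT(\theta)}]<\infty\}\in[0,\infty], \tag{7}$$

and let $s_{(1)}\le\cdots\le s_{(N)}$ be the ordered indices. If $l$ is bounded, or if $W$ has moments of all orders, then

$$s(\theta)=\sup\{s\ge0:E[e^{sT(\theta)}]<\infty\}. \tag{8}$$

In the first case, $T\le W\le(1+\sup|l|)T$. In the second, use $T\le W$ and Hölder's inequality.

**Staged Plan.** The designs are simulated independently. Each passes through stages of sizes $n=1,2,4,\ldots$, with fresh randomness in every stage.

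In the stage of size $n$, treat the cells $[(i-1)/n,i/n)$, $i=1,\ldots,n$, in turn. In a cell, run cycles with independent seeds uniform on that cell. Stop at the first $k$ for which the $k$th cycle has weight at most $k$, and retain only that cycle. The stage estimate $\hat L_n$ is the total reward of the $n$ retained cycles divided by their total length.

All cycles, retained or not, are charged to the clock of the design, and the run is cut off at time $t$. Let $n(t)$ be the size of the last completed stage, and put $L(t)=\hat L_{n(t)}$. If no stage is complete, put $n(t)=L(t)=0$. Rule C is applied with

$$A(b,t)=\begin{cases}\{L(t)\},&\text{if }n(t)\ge t/b,\\ R,&\text{otherwise}.\end{cases}\tag{9}$$

In words, up to $M-1$ of the slowest designs are set aside, and the observed best of the others is selected.

Two lemmas describe a single design. Write $Z=(Y,T,W)$ and use the maximum norm, so that $\|Z\|=W$. In the stage of size $n$, let $Z_{i,k}=(Y_{i,k},T_{i,k},W_{i,k})$, $k\ge1$, be the infinite i.i.d. sequence for cell $i$, whether or not its terms are used. Put

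$$\nu_i=\min\{k:W_{i,k}\le k\},\qquad \hat Z_n=\frac1n\sum_{i=1}^nZ_{i,\nu_i}.$$

By Markov's inequality, $\mathrm{Prob}[\nu_i>k]\le(E[W_{i,1}])^k/k!$. Thus $\nu_i$ is finite a.s. under (B1).

**Lemma 4.2.** Assume (B1) and (B3). For all $\epsilon,\gamma>0$ and all sufficiently large stage sizes $n$,

$$\mathrm{Prob}[\,|\hat L_n-J|>\epsilon]\le e^{-\gamma n}.$$

**Proof.** The ratio of the first two coordinates is continuous at $E[Z]$. It therefore suffices to bound $\mathrm{Prob}[\|\hat Z_n-E[Z]\|>4\epsilon]$ by $e^{-\gamma n}$ for each $\epsilon\in(0,1]$.

Fix an integer $h\ge1$, and define

$$z_i=E[Z_{i,1}],\qquad d_i=E\|Z_{i,1}-z_i\|,\qquad r_i=E[(W_{i,1}-h)^+].$$

The average of the $z_i$ is $E[Z]$. The average of the $r_i$ is $\kappa_h=E[(W-h)^+]$, which tends to zero as $h\to\infty$. The average $\omega_n$ of the $d_i$ is the $L^1$ distance between $Z$ and its conditional expectation given the cell of the seed. The dyadic cells generate the Borel sets, so $\omega_n\to0$ by the martingale convergence theorem.

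Let $B_i$ be the indicator of the event that $\|Z_{i,k}-z_i\|>\epsilon$ for some $k\le3h$. Let $G_i=(\nu_i-h-1)^+$. We claim that

$$\|Z_{i,\nu_i}-z_i\|\le\epsilon+3hB_i+G_i+4r_i. \tag{10}$$

Indeed, $\|Z_{i,\nu_i}\|\le\nu_i\le h+1+G_i$ and $\|z_i\|\le h+r_i$. The left side of (10) is thus at most $3h+G_i+r_i$. This proves (10) if $B_i=1$ or $r_i\ge h$. In the remaining case,

$$W_{i,3h}\le\|z_i\|+\epsilon\le2h+1\le3h .$$

Then $\nu_i\le3h$, and the left side of (10) is at most $\epsilon$ because $B_i=0$.

Markov's inequality gives $\mathrm{Prob}[B_i=1]\le3hd_i/\epsilon$ and, for $k\ge1$,

$$\mathrm{Prob}[G_i\ge k]\le\prod_{j=1}^k\mathrm{Prob}[W_{i,h+j}>h+j]\le r_i^k/k! .$$

Hence, for $\lambda>0$,

$$E[e^{3h\lambda B_i}]\le\exp(3he^{3h\lambda}d_i/\epsilon),\qquad E[e^{\lambda G_i}]\le\exp(e^\lambda r_i).$$

If $4\kappa_h\le\epsilon$, then (10) and the independence of the cells yield

$$\begin{aligned}\mathrm{Prob}[\|\hat Z_n-E[Z]\|>4\epsilon]&\le\mathrm{Prob}\Big[\sum_i3hB_i>n\epsilon\Big]+\mathrm{Prob}\Big[\sum_iG_i>n\epsilon\Big]\\&\le e^{-n(\lambda\epsilon-3he^{3h\lambda}\omega_n/\epsilon)}+e^{-n(\lambda\epsilon-e^\lambda\kappa_h)}.\end{aligned}$$

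Take $\lambda=(\gamma+2)/\epsilon$. Next, take $h$ with $4\kappa_h\le\epsilon$ and $e^\lambda\kappa_h\le1$. For all large $n$, we have $3he^{3h\lambda}\omega_n\le\epsilon$, and the bound is at most $2e^{-(\gamma+1)n}\le e^{-\gamma n}$. □

By the Borel–Cantelli lemma, the proof also gives $\hat Z_n\to E[Z]$ a.s. The stage durations therefore tend to infinity, and $n(t)$ is finite a.s.

**Lemma 4.3.** Assume (B1) and (B3). Let $s\ge0$ satisfy $E[We^{sT}]<\infty$, and put $c=E[(1+W)e^{sT}]<\infty$. Then, for $t\ge b$,

$$\mathrm{Prob}[n(t)<t/b]\le e^{-(s-4c/b)t}.$$

**Proof.** The constant $c$ is finite because $e^{sT}\le e^s+We^{sT}$. In the stage of size $n$, put $p_i=E[e^{sT_{i,1}}]$ and $q_i=E[W_{i,1}e^{sT_{i,1}}]$. Then

$$E[e^{sT_{i,j}}1_{\{W_{i,j}>j\}}]\le q_i/j .$$

Splitting according to the value of $\nu_i$, we obtain

$$E\Big[\exp\Big(s\sum_{j=1}^{\nu_i}T_{i,j}\Big)\Big]\le\sum_{k\ge1}\frac{q_i^{k-1}}{(k-1)!}\,p_i=p_ie^{q_i}\le e^{p_i+q_i}.$$

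Moreover, $\sum_i(p_i+q_i)=nc$.

Let $\zeta_n$ be the time at which the stage of size $n$ ends. Since $1+2+4+\cdots+n<2n$, independence gives $E[e^{s\zeta_n}]\le e^{2nc}$. Now let $n$ be the least power of two with $n\ge t/b$, so that $n\le2t/b$. The event $\{n(t)<t/b\}$ is $\{\zeta_n>t\}$, and its probability is at most $e^{-st+4ct/b}$. □

**Theorem 4.2.** Suppose that every design satisfies (B1) and (B3). Under the staged plan and Rule C with the intervals (9),

$$\mathrm{Prob}[I_{M,N}(t)=0]=O(e^{-\alpha t})\qquad\text{for every }\alpha<s_{(1)}+\cdots+s_{(M)}. \tag{11}$$

**Proof.** We may assume that $\alpha>0$. Choose finite numbers $s_\theta\ge0$ with $E[W(\theta)e^{s_\theta T(\theta)}]<\infty$ such that any $M$ of them have a sum exceeding $\alpha$. The value $s_\theta=0$ is always allowed, by (B1). Let $c_\theta$ be the corresponding constants in Lemma 4.3. Choose $b$ so large that

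$$\sum_{\theta\in S}(s_\theta-4c_\theta/b)\ge\alpha\qquad\text{for every }S\subset\Theta\text{ with }|S|=M .$$

An interval in (9) has positive length only when $n(\theta,t)<t/b$. By Lemma 4.3 and the independence of the designs, the last term of (2) is at most $\binom NMe^{-\alpha t}$ for $t\ge b$.

Next, apply Lemma 4.2 with $\epsilon=\Delta/4$ and $\gamma=\alpha b$. For large $t$, each term of the sum in (2) is at most

$$\sum_{n\ge t/b}\mathrm{Prob}[\,|\hat L_n(\theta)-J(\theta)|>\epsilon]\le\frac{e^{-\alpha t}}{1-e^{-\alpha b}},$$

where $n$ runs over the stage sizes. This proves (11). □

**Remark 4.2.** The plan uses no information about gaps, moments or tail indices. The gap does affect the constant in (11), and so does the speed at which $\omega_n$ tends to zero. We do not claim that the plan outperforms ordinary runs at any prescribed finite $t$.

**Example 4.1.** Let design $\theta$ be an M/M/1 queue with arrival rate $\lambda$ and service rate $\mu_\theta>\lambda$. Its reward is $l(x)=-x-k_\theta$, where $x$ is the queue length and $k_\theta\ge0$ is the cost of the server. Cycles end when the queue empties.

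The reward is unbounded, so Ref. 2 does not apply. In fact, (B2) fails for every design. With probability at least $e^{-Cm}$, for a constant $C$, the queue climbs to level $m$ and stays there for time $m$, which gives $W\ge m^2$.

On the other hand, $W\le(1+k_\theta+Q)T$, where $Q$ is the number of customers served in the cycle. Thus $W$ has moments of all orders. A cycle is an exponential idle period followed by an independent busy period, whose moment generating function has abscissa $(\sqrt{\mu_\theta}-\sqrt\lambda)^2$. By (8),

$$s(\theta)=\min\{\lambda,\ (\sqrt{\mu_\theta}-\sqrt\lambda)^2\}.$$

Theorem 4.2 gives every exponent below the sum of the $M$ smallest of these numbers, however close the distinct performances may be.

**4.3. Lower Bound.** A *procedure* with budget $t$ performs an a.s. finite sequence of trials and then selects a design. A trial specifies a design, a seed and a positive time limit. It reveals the cycle until the cycle ends or the limit is reached, and it reveals whether the cycle has ended. For each design, the revealed lengths must sum to at most $t$.

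All choices may depend measurably on $t$, on all earlier observations and on auxiliary randomness. The staged plan with Rule C is a procedure. So is any selection rule applied to independent ordinary runs without delay.

**Theorem 4.3.** Let $S\subset\Theta$ have $M$ elements, and let $a_\sigma\in[0,\infty)$ for $\sigma\in S$. For every procedure, there is a system satisfying (B1) and (B3), with distinct performances and rewards in $[0,1]$, such that:

(a) the cycles of the designs outside $S$ have length one;

(b) $E[T(\sigma)^ke^{a_\sigma T(\sigma)}]<\infty$ for all $k\ge1$ and $\sigma\in S$;

(c) $\displaystyle\limsup_{t\to\infty}\frac1t\log\mathrm{Prob}[I_{M,N}(t)=0]\ge-\sum_{\sigma\in S}a_\sigma$.

**Proof.** Fix a procedure, put $a=\sum_{\sigma\in S}a_\sigma$, and suppose that no such system exists.

*Step 1. A family of systems.* Let $l(x)=x$. Each design outside $S$ has cycles of length one and a constant state in $(0,1)$. These constants are distinct and remain fixed. For $\sigma\in S$, the seed $u$ produces a cycle of length $T(\sigma,u)\ge1$, during which the state is a constant $x(\sigma,u)\in[0,1]$. Let $\mathcal C$ be the set of such systems with bounded cycle lengths, where for the moment we allow tied performances.

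For $0<\eta\le1$, call $g$ an *$\eta$-modification* of $f$ if they differ only at pairs $(\sigma,u)\in S\times(0,\eta)$. Let $P_f(\theta,t)$ be the probability that the procedure selects $\theta$ in system $f$ with budget $t$. We need two facts.

(P1) For all $f\in\mathcal C$, $\eta$ and $\theta$, some $\eta$-modification of $f$ in $\mathcal C$ has distinct performances and makes $\theta$ bad.

To see this, give the seeds in $(0,\eta)$ a cycle length $m$ and states $x_\sigma$. As $m\to\infty$, $J(\sigma)\to x_\sigma$. Choose the $x_\sigma$ different from each other and from the fixed constants. If $\theta\in S$, make $x_\theta$ the smallest of all $N$ values. If $\theta\notin S$, make all $M$ values $x_\sigma$ exceed $J(\theta)$.

(P2) If $f\in\mathcal C$ and $P_f(\theta,t)>p$, then for all small $\eta$ every $\eta$-modification $g$ of $f$, in $\mathcal C$ or not, has $P_g(\theta,t)>p$.

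Indeed, finitely many seeds are used under $f$, so the probability that one lies in $(0,\eta)$ tends to zero with $\eta$. If none does, the procedure behaves identically under $f$ and $g$.

*Step 2. Excluding one design.* Let $f\in\mathcal C$ have distinct performances, let $\theta$ be bad in $f$, and let $0<\eta\le1$. We claim that there are an $\eta$-modification $f'\in\mathcal C$ of $f$, a number $\eta'\in(0,\eta]$ and a time $t'$ such that

$$P_g(\theta,t)<1/N\quad\text{for all }t\ge t'\text{ and all }\eta'\text{-modifications }g\in\mathcal C\text{ of }f'. \tag{12}$$

Suppose not. Choose $\delta>0$ such that changing each $E[Y(\sigma)]$ and $E[T(\sigma)]$ in $f$ by at most $\delta$ preserves the strict ranking. Put

$$\psi_{\sigma,j}(v)=v^je^{a_\sigma v},\qquad p_j=N^{-1}e^{-(a+M/j)t_j},$$

where the times $t_j\ge j$ are to be chosen. Starting from $f_0=f$ and $\eta_0=\eta$, we construct numbers $\eta_j\le\eta_{j-1}/2$ and $\eta_j$-modifications $f_j\in\mathcal C$ of $f_{j-1}$ such that

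$$P_{f_j}(\theta,t_j)>p_j/2, \tag{13}$$

$$\int_0^{\eta_j}\psi_{\sigma,j}(T_{f_j}(\sigma,u))\,du\le\delta2^{-j},\qquad\sigma\in S. \tag{14}$$

At step $j$, let $V_\sigma$ be exponential with rate $a_\sigma+1/j$. Then $m_\sigma=E[\psi_{\sigma,j}(1+V_\sigma)]$ is finite. Choose $\eta_j$ so small that $2\eta_jm_\sigma\le\delta2^{-j}$ for all $\sigma\in S$. For $j=1$, require also that $\int_0^{\eta_1}T_f(\sigma,u)\,du\le\delta$. For $j\ge2$, use (P2) to require that inequality (13) of step $j-1$ hold for every $\eta_j$-modification of $f_{j-1}$.

The system $f_{j-1}$ is an $\eta$-modification of $f$, so (12) fails for $(f',\eta',t')=(f_{j-1},\eta_j,j)$. Hence there are a time $t_j\ge j$ and an $\eta_j$-modification $g\in\mathcal C$ of $f_{j-1}$ with $P_g(\theta,t_j)\ge1/N$.

We now shorten the cycles of $g$ at random. Divide $(0,\eta_j)$ into $h$ equal intervals. Let $V_{\sigma,i}$, for $\sigma\in S$ and $i\le h$, be independent variables distributed as $V_\sigma$ and independent of the procedure. On the $i$th interval, replace $T_g(\sigma,u)$ by

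$$\min\{T_g(\sigma,u),\ 1+V_{\sigma,i}\},$$

leaving the states unchanged. Call the resulting system $g^V$.

Fix the auxiliary randomness, and run the procedure on $g$ with budget $t_j$. Let $D_{\sigma,i}$ be the longest length revealed by a trial of $\sigma$ with seed in the $i$th interval, or zero if there is no such trial. Then $\sum_iD_{\sigma,i}\le t_j$.

Suppose that $V_{\sigma,i}\ge D_{\sigma,i}$ for all $\sigma$ and $i$. A cycle that ended in a trial under $g$ then has the same length under $g^V$. A cycle that exceeded its time limit still exceeds it. By induction over the trials, the observations and the selection are the same under $g$ and $g^V$. The probability of this event is

$$\prod_{\sigma,i}e^{-(a_\sigma+1/j)D_{\sigma,i}}\ge e^{-(a+M/j)t_j}.$$

Averaging over the auxiliary randomness gives $E[P_{g^V}(\theta,t_j)]\ge p_j$ for every $h$.

By the law of large numbers, we can take $h$ so large that the inequalities

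$$\frac1h\sum_{i=1}^h\psi_{\sigma,j}(1+V_{\sigma,i})\le2m_\sigma,\qquad\sigma\in S,$$

all hold outside an event of probability less than $p_j/2$. Some realization of $V$ therefore satisfies these inequalities and has $P_{g^V}(\theta,t_j)>p_j/2$. For this realization, $f_j=g^V$ satisfies (13) and (14). This completes the construction.

Since $\eta_j\to0$, each seed is modified finitely often, and the $f_j$ have a pointwise limit $f_\infty$. It is an $\eta_{j+1}$-modification of $f_j$, so

$$P_{f_\infty}(\theta,t_j)>p_j/2\qquad\text{for all }j. \tag{15}$$

For $v\ge1$, we have $v\le\psi_{\sigma,k}(v)\le\psi_{\sigma,j}(v)$ whenever $1\le k\le j$. Thus (14) gives

$$\int_0^1\psi_{\sigma,k}(T_{f_\infty}(\sigma,u))\,du\le\int_0^1\psi_{\sigma,k}(T_{f_k}(\sigma,u))\,du+\delta<\infty,$$

which is (b). It also gives $\int_0^{\eta_1}T_{f_\infty}(\sigma,u)\,du\le\delta$. The contributions of $(0,\eta_1)$ to $E[Y(\sigma)]$ and $E[T(\sigma)]$ therefore lie in $[0,\delta]$ under both $f$ and $f_\infty$. Hence $f_\infty$ has the same strict ranking as $f$, and $\theta$ is bad in $f_\infty$. By (15), $f_\infty$ satisfies (c). This contradicts our initial supposition and proves the claim.

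*Step 3. Excluding every design.* List the designs as $\theta_1,\ldots,\theta_N$. Start with any $f^{(0)}\in\mathcal C$ and $\eta^{(0)}=1$. Given $f^{(i-1)}$ and $\eta^{(i-1)}$, apply (P1) and then Step 2, both with $\theta=\theta_i$ and $\eta=\eta^{(i-1)}$. This yields an $\eta^{(i-1)}$-modification $f^{(i)}\in\mathcal C$ of $f^{(i-1)}$, a number $\eta^{(i)}\le\eta^{(i-1)}$ and a time $t^{(i)}$ for which (12) holds with $\theta=\theta_i$.

The system $f^{(N)}$ is an $\eta^{(i)}$-modification of $f^{(i)}$ for every $i$. Consequently, for $t\ge\max_it^{(i)}$,

$$1=\sum_{i=1}^NP_{f^{(N)}}(\theta_i,t)<1,$$

a contradiction. □

**Corollary 4.1.**

(a) Theorem 4.1 fails if $N-M+1$ is replaced by $N-M$, whatever selection rule is used. This is so even for independent runs with bounded rewards and cycle lengths having moments of all orders.

(b) Given numbers $a_\theta\in[0,\infty)$, $\theta\in\Theta$, let $\mathcal S$ be the class of systems satisfying (B1), (B3) and $s(\theta)\ge a_\theta$ for all $\theta$. If $a_{(1)}\le\cdots\le a_{(N)}$ are the ordered numbers, then

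$$\sup_{\text{procedures}}\ \inf_{\mathcal S}\ \liminf_{t\to\infty}\Big(-\frac1t\log\mathrm{Prob}[I_{M,N}(t)=0]\Big)=a_{(1)}+\cdots+a_{(M)} .$$

The staged plan with Rule C attains the supremum for all choices of the $a_\theta$ simultaneously.

**Proof.** For (a), take all $a_\sigma=0$ in Theorem 4.3. For (b), Theorem 4.2 shows that the stated value is attained. For the reverse inequality, apply Theorem 4.3 to a set $S$ of designs with the $M$ smallest $a_\theta$. The resulting system has $W\le2T$, so $s(\sigma)\ge a_\sigma$ on $S$ and $s(\theta)=\infty$ off $S$. It therefore belongs to $\mathcal S$. □

In particular, if all $a_\theta$ equal $s$, the minimax exponent is $Ms$. Softening the goal from the best design to the $M$ best multiplies it by exactly $M$.

## 5. Averaging i.i.d. Random Variables

We return to ordinary sampling. Let design $\theta$ produce i.i.d. outputs $X_1(\theta),\ldots,X_t(\theta)$ with finite mean $J(\theta)$. Regard each output as a cycle of length one with constant reward. Then $W=1+|X_1|$, and both $L_1$ and $L_2$ equal the sample mean at integer times.

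**Theorem 5.1.** Suppose that at least $N-M+1$ designs satisfy $E[e^{s|X_1(\theta)|}]<\infty$ for some $s>0$. Under Rule C with the intervals (3), $\mathrm{Prob}[I_{M,N}(t)=0]$ is exponentially small, under arbitrary dependence among the designs.

**Proof.** This is Theorem 4.1 with $T=1$ and no delay. □

**Example 5.1.** Let $N=3$ and $M=2$. Two designs have constant outputs $4$ and $3$. The third has $\mathrm{Prob}[X_1>x]=x^{-2}$ for $x\ge1$, so its mean is $2$ and it is bad. It has the largest sample mean whenever $X_1>4t$. Selecting the observed best design therefore fails with probability at least $(4t)^{-2}$. On the same data, Rule C fails with exponentially small probability.

The systems in Theorem 4.3 have long cycles, so the sharpness of Theorem 5.1 needs its own proof.

**Theorem 5.2.** Let $S\subset\Theta$ have $M$ elements, and let the designs be sampled independently. For every selection rule, possibly randomized, there is a system with distinct means for which $\mathrm{Prob}[I_{M,N}(t)=0]$ is not exponentially small. Its outputs are constant outside $S$ and have moments of all orders on $S$.

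**Proof.** Fix distinct constant outputs outside $S$. On $S$, use the class $\mathcal D$ of strictly positive distributions $p$ on the integers for which $p(k)e^{\sqrt{|k|}}$ is constant for all large $|k|$. Any two members of $\mathcal D$ have a bounded log-likelihood ratio. Let $\mathrm{KL}$ denote relative entropy; for two systems, it is summed over $S$.

For $p\in\mathcal D$, a real $y\ne0$ and an integer $m>|y|$, put

$$p_m=(1-|y|/m)\,p+(|y|/m)\,\delta_{m\,\mathrm{sgn}\,y}\in\mathcal D .$$

As $m\to\infty$, the mean of $p_m$ tends to the mean of $p$ plus $y$. For every $q\in\mathcal D$, convexity gives

$$\mathrm{KL}(p_m\|q)\le\mathrm{KL}(p\|q)+\frac{|y|}m\log\frac1{q(m\,\mathrm{sgn}\,y)}=\mathrm{KL}(p\|q)+O(m^{-1/2}). \tag{16}$$

As in (P1), such changes on $S$ can produce distinct means and make any prescribed design bad.

Suppose that the error probability is exponentially small in every such system with distinct means. List the designs as $\theta_1,\ldots,\theta_N$. Starting from any system and using (16), we construct successively systems $f_1,\ldots,f_N$ with distinct means and numbers $\alpha_i>0$ such that $\theta_i$ is bad in $f_i$,

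$$P_{f_i}(\theta_i,t)=O(e^{-\alpha_it}),\qquad\text{and}\qquad\mathrm{KL}(f_i\|f_j)<\alpha_j\quad\text{for }j\le i .$$

At step $i$, the finitely many strict inequalities with $j<i$ are preserved by taking $m$ large, and $\mathrm{KL}(f_i\|f_i)=0$.

Put $g=f_N$. For each $j$, choose $\beta_j$ strictly between $\mathrm{KL}(g\|f_j)$ and $\alpha_j$. Let $\Lambda_{j,t}$ be the log-likelihood ratio of $g$ to $f_j$ for the data up to time $t$. By the law of large numbers,

$$P_g(\theta_j,t)\le\mathrm{Prob}_g[\Lambda_{j,t}>\beta_jt]+e^{\beta_jt}P_{f_j}(\theta_j,t)\to0 .$$

This cannot hold for all $j$, since the left sides sum to one. □

**Remark 5.1.** For $M=1$, Theorem 5.2 expresses the obstruction found in Ref. 15. Theorems 5.1 and 5.2 show that, in the worst case, this obstruction appears exactly when the number of heavy-tailed designs reaches $M$.

## 6. Conclusions

For regenerative systems with distinct performances and integrable cycles, the size of the good set has two precise effects. With ordinary runs, exponential convergence survives $M-1$ unidentified heavy-tailed designs, and in the worst case no more. With controlled inputs, the minimax exponent is the sum of the $M$ smallest tail indices and does not involve the gaps. Three questions remain open.

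(i) Theorem 4.1 gives a positive exponent for ordinary runs, but it does not identify the best one when heavy-tailed designs are present.

(ii) The time needed for (11) to become informative depends on the approximation errors $\omega_n$. Bounds on these errors for queueing networks would lead to finite-time guarantees.

(iii) Every design received the same simulation time here. With a common budget and unequal, unknown tail indices, the allocation of time becomes part of the problem.
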